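# Network Design with (Dis)economies of Scale via Greedy Spanners

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uniform network design with (dis)economies of scale, each of $k$ demands must be routed on a single path of an undirected network. A link $e$ with load $x>0$ costs $c_e(\sigma+x^\alpha)$, where $\sigma>0$ and $\alpha>1$, and an idle link costs nothing. Andrews, Antonakopoulos and Zhang proved that, for constant $\alpha$, this problem has a polylogarithmic approximation. Antoniadis et al. later gave a simpler proof, with ratio $O(\log^\alpha k)$, based on random sampling, cut sparsification and the multicommodity flow-cut gap.**

**We give an elementary proof that needs none of these tools. Our algorithm is deterministic, accepts demands of arbitrary sizes, and has ratio $O(\log^\alpha k)$ for constant $\alpha$. It computes one Steiner forest and then makes two shortest-path computations per demand. The analysis rests on Hölder's inequality and on the fact that a graph with twice as many edges as nodes has a cycle of logarithmic length.**

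***Index Terms*—approximation algorithms; energy-efficient networks; diseconomies of scale; spanners.**

## I. Introduction

We study the problem of routing traffic through a network whose links pay a fixed amount for being switched on, plus an amount that grows superlinearly with their load. Such costs model the energy consumption of speed-scalable devices. The fixed part rewards sharing links and the superlinear part penalizes it, so the objective is neither concave nor convex.

Andrews, Antonakopoulos and Zhang [1] showed that the two effects can be balanced to within a polylogarithmic factor when all links have the same cost function up to scaling. The purpose of this paper is to give a short and complete proof of their theorem.

### A. Model and Results

The input is an undirected graph $G=(V,E)$ with $n$ nodes, possibly with parallel links, and $k$ demands. Demand $i$ has terminals $s_i,t_i$, which are connected in $G$, and size $\mathsf{dem}_i>0$. A routing selects one $s_i$–$t_i$ path for each $i$. The load $\ell_e$ of link $e$ is the total size of the demands whose paths contain $e$. We wish to minimize $\sum_e f_e(\ell_e)$, where

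$$f_e(x)=\begin{cases}0 & \text{for } x=0,\\ c_e(\sigma+x^\alpha) & \text{for } x>0,\end{cases}\tag{1}$$

with $c_e\ge0$, $\sigma>0$ and $\alpha>1$. We write $\mathsf{opt}$ for the minimum. A single demand is routed optimally on a shortest path, so we assume $k\ge2$. Logarithms are to base 2.

Our main result (Theorem 4) is a deterministic polynomial-time $O(\log^\alpha k)$-approximation for every constant $\alpha>1$. In [1] the sizes are positive integers with sum $D\ge k$, so this implies the $\operatorname{polylog}(n,D)$ bound of [1, Theorem 9]. The only result we import is the classical 2-approximation for Steiner forest. Even that can be dispensed with, at the price of two more logarithmic factors.

The same algorithm applies to the capacitated network design problem of [1], in which all $m$ links have the same capacity. On feasible instances it comes within $O(\log k)$ of the optimal integral cost, while exceeding the capacity by a factor $O(\log k\log 2m)$ (Theorem 5). The main result does not depend on this extension.

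### B. Related Work

The proof in [1] buckets and aggregates the demands and reduces to the capacitated problem. It then combines well-linked decompositions, the construction of expanders from matchings, and disjoint-path routing in expanders.

The closest work to ours, and the simplest earlier proof we know of, is due to Antoniadis et al. [2]. They buy a Steiner forest, together with paths for a random sample of the demands, each inflated to size $\sigma^{1/\alpha}$. To prove that this subnetwork can carry all the traffic, they bound its cuts by a sparsification argument and then invoke the flow-cut gap theorem [3]. They obtain the ratio $O(\log^\alpha k)$, which we match, and a randomized bicriteria result for the capacitated problem with better congestion than ours. We retain the forest and the inflated demands, but inflate a demand only when it fails to find a cheap route. Hence the routing is built along with the subnetwork, and its existence needs no separate proof.

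Other variants have been studied as well, including a single sink [4], costs on nodes [5], and non-uniform cost functions [6], [7].

Our ingredients are borrowed from several places.

- Adding a connection only when there is no short detour is the greedy spanner rule of Althöfer et al. [8].
- Lemma 2 is a version of the scale-by-scale girth argument, used by Chandra et al. [9] for spanners and by Awerbuch, Azar and Bartal [10] for online Steiner forest.
- Retiring a spanner edge once it is congested appears in dynamic graph algorithms; see Kyng, Meierhans and Zöcklein [11].
- Marginal-cost pricing and the final norm inequality come from online load balancing [12] (see also [7]), and exponential prices from online routing [13].

Spanners have also been used for Buy-at-Bulk problems, where costs are subadditive [14], [15]. Our contribution is to combine these ideas into a direct argument for the cost function (1).

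### C. An Example

The following instance, discussed in [1], shows why the most obvious greedy rule fails. Two nodes are joined by $m$ parallel links with cost $m+x^2$, and $m$ unit demands run between them. Using about $\sqrt m$ links costs $O(m^{3/2})$. However, if each demand minimizes its own marginal cost, then the first link receives about $m/2$ demands before a second one is switched on, and the cost is $\Omega(m^2)$. No single demand is large enough to justify a new link. The remedy is to compare prices for whole blocks of $\sigma^{1/\alpha}=\sqrt m$ units of bandwidth.

## II. Overview

We reserve bandwidth in *pipes*. A pipe is a path with at least one block of bandwidth, priced according to its marginal effect on the superlinear part of the cost. Since a block is large, this price also covers the startup cost.

We keep a pipe with spare room on every link of a Steiner forest. When a small demand is considered, we compute the price of a new pipe between its terminals. If existing pipes with spare room connect the terminals at less than $\beta=\Theta(\log k)$ times that price, the demand uses them. Otherwise it buys the new pipe. Large demands always buy their own.

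In the end there are two kinds of pipes to account for. The full ones are charged to the traffic they carry, and every demand travels within a factor $\beta$ of its cheapest price. The others may be nearly empty. But apart from those on the forest, each was bought in the absence of a short detour, and they were available for detours ever since. They therefore create no short cycles, and can be charged to the forest.

## III. The algorithm

### A. Preprocessing

Let $\mu=\sigma^{1/\alpha}$ and $d_i=\mathsf{dem}_i/\mu$. Measuring traffic in units of $\mu$ and cost in units of $\sigma$, we may assume that $\sigma=1$ and that demand $i$ has size $d_i$. Set

$$h=\lceil\log k\rceil,\qquad \beta=12h,\qquad w_e(x)=c_e\,x^{\alpha-1}.$$

Given nonnegative link weights and a list of pairs, the deterministic polynomial-time algorithm of Goemans and Williamson [16] finds a forest that connects every pair and has at most twice the minimum weight. Let $F$ be its output for the weights $c_e$ and the pairs $(s_i,t_i)$. The links used by an optimal routing connect every pair, and each costs at least $c_e$. Hence

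$$\sum_{e\in F}c_e\le2\,\mathsf{opt}.\tag{2}$$

### B. Buying and filling pipes

A *pipe* $p$ consists of a path in $G$, a *size* $q_p\ge1$, and a *price* $\pi_p$ per unit of size. Let $y_e$ be the total size of the pipes bought so far whose paths contain $e$. *Buying* a pipe of size $q$ on a path $P$ means fixing its price, once and for all, at

$$\pi=\sum_{e\in P}w_e(y_e+q),$$

and then increasing $y_e$ by $q$ for every $e\in P$.

A pipe is *open* while the traffic sent through it is less than its size, and *full* from then on. Consider the multigraph on $V$ that has, for each open pipe $p$, an edge of length $\pi_p$ joining the two ends of $p$. A simple path in this multigraph is called a *chain*.

**Procedure 1** Greedy routing

```
for i = 1, ..., k do
    for each link e in F that has no open forest pipe do
        buy a "forest pipe" of size 1 on the one-link path e
    q_i ← max{1, d_i}
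    P_i ← a shortest s_i–t_i path in G under lengths w_e(y_e + q_i)
    L_i ← the length of P_i
    if d_i < 1 and some s_i–t_i chain has length < β·L_i then
        send demand i through the pipes of that chain
    else
        buy a "demand pipe" of size q_i on P_i   (its price is L_i)
        send demand i through that pipe
```

The pipes that carry demand $i$ form an $s_i$–$t_i$ walk in $G$. We output a simple $s_i$–$t_i$ path contained in this walk. The procedure buys at most $kn$ pipes and makes at most $2k$ shortest-path computations.

From now on, $y_e$ denotes the final value of this variable. In Lemmas 1 and 3 we use only that each $w_e$ is nonnegative and nondecreasing, and that $F$ connects every pair.

**Lemma 1.** *The loads of the output routing satisfy $\ell_e\le2y_e$. Moreover, $y_e\ge1$ whenever $\ell_e>0$.*

*Proof:* The demand that buys a pipe fits in it. Any other demand enters a pipe only while it is open, and adds less than $1$. So no pipe carries more than twice its size. Both claims follow, because all traffic on $e$ travels in pipes through $e$, and every pipe has size at least $1$. ■

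### C. Bounding the expense

The next lemma will pay for the pipes that never fill up.

**Lemma 2.** *Let $H$ be a graph with nonnegative edge lengths summing to $W$. Let $a_1,\dots,a_M$, where $M\le k$, be additional edges, such that $a_j$ has length $\pi_j\ge0$ and joins two nodes $u_j,v_j$ in the same component of $H$. Suppose that, for every $j$, the distance from $u_j$ to $v_j$ in $H+a_1+\dots+a_{j-1}$ is at least $\beta\pi_j$. Then $\sum_j\pi_j\le\beta W/2$.*

*Proof:* We first recall why a multigraph with $N\ge1$ nodes and at least $2N$ edges has a cycle of at most $2\log(2N)$ edges, where loops and parallel pairs count as cycles. Assume there is no loop. Deleting a node of degree at most 2 leaves at least twice as many edges as nodes, so repeated deletion ends with a nonempty subgraph of minimum degree at least 3. Let $\lambda=\lfloor\log(2N)\rfloor$. From any node of this subgraph there are at least $2^\lambda>N$ walks of $\lambda$ edges that never use the same edge twice in a row. Two of them end at the same node. Their union has at most $2\lambda$ edges and contains a cycle.

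Now fix $r>0$ and let $J=\{j : r<\pi_j\le2r\}$. We claim that

$$\sum_{j\in J}\pi_j\le4W.\tag{3}$$

Assume $J\ne\emptyset$. Among the ends of the edges $a_j$, $j\in J$, choose a maximal set of *centers* whose pairwise distances in $H$ exceed $2r$. Let $N$ be the number of centers. By maximality, we can assign every end to a center within distance $2r$ in $H$.

Each center is an end of some $a_j$ with $j\in J$, and its distance in $H$ to the other end is finite and at least $\beta\pi_j>r$. Viewing edges as intervals, take the initial segment of length $r$ of a shortest path in $H$ from the center to that other end. Segments of distinct centers are disjoint, since the centers are more than $2r$ apart. Thus $Nr\le W$.

Form a multigraph on the centers in which each $a_j$, $j\in J$, joins the centers assigned to its ends. If $|J|\ge2N$, it has a cycle of $g\le2\log(2N)\le2h$ edges. Let $a_j$ be the edge of largest index on the cycle, and walk from $u_j$ to $v_j$ around the rest of the cycle. This uses $g-1$ earlier edges, each of length at most $2r$. At each of the $g$ centers we must also pass between two ends assigned to that center, which takes length at most $4r$ in $H$. The total is less than $6gr\le\beta r<\beta\pi_j$, contradicting the hypothesis. Hence $|J|<2N$, and $\sum_{j\in J}\pi_j\le4Nr\le4W$. This proves (3).

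Finally, $\beta\pi_j\le W$ for every $j$, because $H$ connects $u_j$ to $v_j$. In particular, we may assume $W>0$. Apply (3) with $r=W/2,W/4,\dots,W/2^h$. Every edge not yet counted has length at most $W/2^h\le W/k$. Therefore $\sum_j\pi_j\le(4h+1)W\le\beta W/2$. ■

Fix an optimal routing, with paths $P_i^*$ and loads $\ell_e^*$. Define $z_e=\max\{1,\ell_e^*\}$ if $e\in F$ or $\ell_e^*>0$, and $z_e=0$ otherwise. Let

$$\Psi=\sum_e z_e\,w_e(y_e+z_e).$$

**Lemma 3.** *The total expense on pipes satisfies $\sum_p q_p\pi_p\le2\beta\Psi$.*

*Proof:* We show that the pipes that are full at the end, and those that are still open, each contribute at most $\beta\Psi$.

*a) Full pipes:* The prices of the pipes that carry demand $i$ sum to at most $\beta L_i$. Since a full pipe carries at least its size,

$$\sum_{p\text{ full}}q_p\pi_p\le\beta\sum_i d_iL_i.$$

The path $P_i^*$ was a candidate for $P_i$. The variables $y_e$ only grow, and $q_i\le z_e$ for every $e\in P_i^*$. Consequently,

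$$\sum_i d_iL_i\le\sum_i d_i\sum_{e\in P_i^*}w_e(y_e+z_e)=\sum_e\ell_e^*\,w_e(y_e+z_e)\le\Psi.$$

*b) Open pipes:* A demand with $d_i\ge1$ fills its pipe at once, so every open pipe has size $1$. Give each link $e\in F$ the length $w_e(y_e+1)$. These lengths sum to some $W\le\Psi$, and no forest pipe on $e$ ever had a price above the length of $e$. At most one forest pipe per link is open, so the open forest pipes contribute at most $W$.

Let $a_1,\dots,a_M$ be the demand pipes that are open at the end, in order of purchase, regarded as edges whose lengths are their prices. Suppose $a_j$ was bought by demand $i$, so that $d_i<1$ and the price of $a_j$ is $L_i$. At that moment $a_1,\dots,a_{j-1}$ were open, and so was a forest pipe on every link of $F$. An $s_i$–$t_i$ path of length less than $\beta L_i$ in $F+a_1+\dots+a_{j-1}$ would thus have given a chain of length less than $\beta L_i$, and $a_j$ would not have been bought.

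Hence Lemma 2 applies with $H=F$. The open pipes contribute at most $W+\beta W/2\le\beta\Psi$ in all. ■

### D. Wrapping up

**Theorem 4.** *For undirected networks with the cost function (1) and $k\ge2$ demands of arbitrary positive sizes, Procedure 1 finds a routing of cost at most $6\,(144\,\alpha\lceil\log k\rceil)^\alpha\,\mathsf{opt}$. For constant $\alpha>1$, this is a deterministic polynomial-time $O(\log^\alpha k)$-approximation.*

*Proof:* For a nonnegative vector $x$ indexed by the links, write $\|x\|=(\sum_e c_ex_e^\alpha)^{1/\alpha}$. By (2),

$$\|z\|^\alpha\le\sum_{e\in F}c_e+\mathsf{opt}\le3\,\mathsf{opt}.$$

For all $x,q\ge0$ we have $(x+q)^\alpha-x^\alpha\le\alpha q(x+q)^{\alpha-1}$. So the purchase of pipe $p$ raises $\|y\|^\alpha$ by at most $\alpha q_p\pi_p$. By Lemma 3 and the inequalities of Hölder and Minkowski,

$$\|y\|^\alpha\le2\alpha\beta\sum_e c_ez_e(y_e+z_e)^{\alpha-1}\le2\alpha\beta\,\|z\|\,\big(\|y\|+\|z\|\big)^{\alpha-1}.$$

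If $\|y\|>\alpha\|z\|$, the last factor is at most $(1+1/\alpha)^{\alpha-1}\|y\|^{\alpha-1}\le3\|y\|^{\alpha-1}$, and it follows that $\|y\|\le6\alpha\beta\|z\|$. This bound clearly holds in the opposite case too. By Lemma 1, the output costs

$$\sum_{e:\,\ell_e>0}c_e(1+\ell_e^\alpha)\le(1+2^\alpha)\|y\|^\alpha\le6\,(12\alpha\beta)^\alpha\,\mathsf{opt}.\qquad■$$

*a) Arithmetic:* We have treated operations on real numbers as elementary. For fixed rational $\alpha$ and rational input, irrational numbers are avoided by rounding $\mu$, and every value $x^{\alpha-1}$, up to a power of 2. The functions $w_e$ remain nondecreasing, and the ratio changes by a factor depending only on $\alpha$.

*b) Doing without [16]:* We may instead build $F$ greedily. For $j=1,\dots,k$, add a cheapest $s_j$–$t_j$ path under the weights $c_e$, treating links already chosen as free, and let $\pi_j$ be the amount paid. Let $H$ be a minimum-weight Steiner forest with lengths $\beta c_e$, and let $a_j$ be an edge $s_jt_j$ of length $\pi_j$.

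On any $s_j$–$t_j$ path in $H+a_1+\dots+a_{j-1}$, the links of $H$ suffice to connect $s_j$ to $t_j$ at step $j$, so they have length at least $\beta\pi_j$. Lemma 2 now gives $\sum_{e\in F}c_e\le\beta^2\,\mathsf{opt}/2$, which is the bound of [10]. Using it in place of (2) yields an $O(\log^{\alpha+2}k)$-approximation that relies on shortest paths alone.

### E. Capacitated network design

Here each of the $m$ links has a cost $\kappa_e\ge0$, and all have the same capacity, which we scale to $1$. We seek a single-path routing with all loads at most $1$ that minimizes the total cost of the links used. We again denote the minimum by $\mathsf{opt}$.

**Theorem 5.** *Given a feasible instance with $k\ge2$ demands, we can find in deterministic polynomial time a routing of cost at most $14\beta\,\mathsf{opt}$ in which every load is at most $8\beta\log(7m^2)$.*

*Proof:* Let $K$ be the largest cost of a link used by an optimal routing, so that $K\le\mathsf{opt}\le mK$. We try every link cost as $K$ and keep the cheapest output that obeys the load bound. We may assume $K>0$; otherwise, delete the links of positive cost and give the others cost $1$.

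Compute $F$ with the weights $\kappa_e$, and run Procedure 1 with

$$w_e(x)=\kappa_e+\frac Km\,b^x,\qquad b=1+\frac1{4\beta}.$$

Feasibility implies that all pipes have size $1$ and that $z_e\in\{0,1\}$. Moreover, $\sum_e\kappa_ez_e\le3\,\mathsf{opt}$. Put $Y=\frac Km\sum_e b^{y_e+1}$. Summing a geometric series for each link and applying Lemma 3, we get

$$\sum_e\kappa_ey_e+4\beta(Y-bK)=\sum_p\pi_p\le2\beta\,(3\,\mathsf{opt}+Y).$$

Since $bK\le2\,\mathsf{opt}$, this gives $\sum_e\kappa_ey_e+2\beta Y\le14\beta\,\mathsf{opt}$, which bounds the cost. It also gives $Y\le7mK$, and so $b^{y_e}\le7m^2$ for every $e$. As $b^{4\beta}\ge2$, we have $y_e\le4\beta\log(7m^2)$, and Lemma 1 bounds the loads. ■

## IV. Conclusion

We have shown that a greedy spanner rule, applied to blocks of bandwidth at marginal prices, approximates uniform network design with (dis)economies of scale in undirected graphs to within $O(\log^\alpha k)$, for constant $\alpha>1$. Uniformity enters through the common block size $\mu$, and undirectedness through Lemma 2. Our argument does not cover the non-uniform problem raised in [1]. It would also be interesting to know whether the exponent of the logarithm must grow with $\alpha$.

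## References

[1] M. Andrews, S. Antonakopoulos, and L. Zhang, "Minimum-cost network design with (dis)economies of scale," in *Proceedings of IEEE FOCS*, 2010. Journal version in *SIAM Journal on Computing*, vol. 45, no. 1, pp. 49–66, 2016. Theorem numbers refer to the conference version.

[2] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein, "Hallucination helps: Energy efficient virtual circuit routing," *SIAM Journal on Computing*, vol. 49, no. 1, pp. 37–66, 2020. Preliminary version in *Proceedings of ACM-SIAM SODA*, 2014.

[3] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, no. 2, pp. 215–245, 1995.

[4] N. Bansal, A. Gupta, R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein, "Multicast routing for energy minimization using speed scaling," in *Proceedings of MedAlg*, 2012, pp. 37–51.

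[5] R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein, "Cluster before you hallucinate: Node-capacitated network design and energy efficient routing," *SIAM Journal on Computing*, vol. 53, no. 3, pp. 588–623, 2024.

[6] Y. Emek, S. Kutten, R. Lavi, and Y. Shi, "Approximating generalized network design under (dis)economies of scale with applications to energy efficiency," *Journal of the ACM*, vol. 67, no. 1, pp. 7:1–7:33, 2020.

[7] K. Li, Y. Li, and V. Nagarajan, "Tight analysis for online generalized network design with power functions," arXiv:2611.30912, 2026.

[8] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete & Computational Geometry*, vol. 9, pp. 81–100, 1993.

[9] B. Chandra, G. Das, G. Narasimhan, and J. Soares, "New sparseness results on graph spanners," in *Proceedings of ACM SoCG*, 1992.

[10] B. Awerbuch, Y. Azar, and Y. Bartal, "On-line generalized Steiner problem," in *Proceedings of ACM-SIAM SODA*, 1996, pp. 68–74.

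[11] R. Kyng, S. Meierhans, and G. Zöcklein, "A simple dynamic spanner via APSP," arXiv:2408.11368, 2024.

[12] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, "Load balancing in the $L_p$ norm," in *Proceedings of IEEE FOCS*, 1995, pp. 383–391.

[13] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, no. 3, pp. 486–504, 1997.

[14] A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh, "LAST but not least: Online spanners for buy-at-bulk," arXiv:1611.00052, 2016.

[15] I. Gholami and M. T. Hajiaghayi, "Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap," arXiv:2611.06894, 2026.

[16] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM Journal on Computing*, vol. 24, no. 2, pp. 296–317, 1995.
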